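# Supersymmetric matrix models beyond branched polymers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the supersymmetric matrix model of Ambjørn, Makeenko and Zarembo only branched polymers survive at large $N$. We determine how much of its supersymmetry this requires, for polynomial single-trace actions treated as formal power series. One supercharge with a non-scalar matrix parameter already reduces the planar two-point functions to cactus diagrams and makes them algebraic. The two scalar supercharges together do not. Keeping only these, we solve a one-superfield model with two arbitrary potentials and find critical points with $\gamma=-1/m-1/m'$. With at most 36 superfields, and a quartic action which has non-negative couplings but is not real, every real $\gamma\le 1/2$ is the exponent of a two-point function. If the number of superfields is unrestricted, the exponent is not computable.

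## 1 Introduction

Matrix integrals are a standard way of summing over random surfaces, because their diagrams become planar at large $N$ [1]. Supersymmetry is a standard way of removing closed loops from a diagrammatic expansion [2]. The two devices have been combined to describe surfaces in $-2$ dimensions [3] and to represent meanders [4].

Ambjørn, Makeenko and Zarembo [5] solved a model of this kind with a general potential (see also the reviews [6, 7]). Its surviving diagrams are cacti, or branched polymers. The solution is algebraic, with exponents $\gamma=1-1/m$, and coupling to Ising spins leaves the generic value $\gamma=1/2$ unchanged. They attributed this collapse to the presence of two separate matrix-valued supersymmetries, and proposed reducing the symmetry so that more diagrams survive. In this paper we find how far the symmetry can be reduced before branched polymers are lost, and we construct examples of what replaces them.

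Take $q$ superfields $W^\mu=(B^\mu,F^\mu)$, $\bar W_\mu=(B^\dagger_\mu,\bar F_\mu)$, whose components are complex bosonic and fermionic $N\times N$ matrices. Write $\bar WW=B^\dagger B+\bar FF$ and consider

$$Z=\int dW\,d\bar W\,\exp\Big[-\frac N\alpha\Big(\sum_\mu{\rm tr}\,\bar W_\mu W^\mu-I\Big)\Big].\tag{1.1}$$

The interaction $I$ is a finite linear combination, independent of $N$, of traces of Grassmann-even words of length at least three in the component matrices. **All averages are formal power series in $\alpha$**, and the limit $N\to\infty$ is taken order by order. A planar two-point function is

$$\lim_{N\to\infty}\Big\langle\frac1N{\rm tr}\,B^\mu B^\dagger_\nu\Big\rangle=\sum_n a_n\alpha^n.\tag{1.2}$$

We say that it has exponent $\gamma$ if $a_n\sim C\alpha_c^{-n}n^{\gamma-2}$, with $C,\alpha_c>0$, along an arithmetic progression outside which $a_n=0$.

The supersymmetries of [5] are generated by the odd derivations

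$$Q_EB^\dagger=\bar FE,\quad Q_EF=EB,\qquad \bar Q_EB=EF,\quad \bar Q_E\bar F=-B^\dagger E.\tag{1.3}$$

They vanish on the other components and act in the same way on every flavour $\mu$. Here $E$ is an arbitrary complex matrix. We call the supercharge $Q_E+\bar Q_{E'}$ *scalar* if both $E$ and $E'$ are multiples of the identity. We prove four statements.

**(A)** *Suppose that, for all large $N$, $I$ is annihilated by one non-scalar supercharge. Then every two-point function (1.2) is a sum over cactus diagrams and is an algebraic function of $\alpha$. Its exponent, if it has one, is rational.*

Thus only the scalar supercharges can be kept if other diagrams are to survive. For one superfield they preserve both

$$\Phi=B^\dagger B+\bar FF\qquad\text{and}\qquad\tilde\Phi=BB^\dagger-F\bar F,$$

whereas in general $Q_E\tilde\Phi=[B\bar F,E]$. This suggests the polynomial interaction

$$I=\sum_{k\ge2}\frac1k\,{\rm tr}\big(g_k\Phi^k+h_k\tilde\Phi^k\big),\tag{1.4}$$

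which is that of [5] when all $h_k=0$. Put $g(u)=\sum g_ku^{k-1}$, $h(v)=\sum h_kv^{k-1}$ and $P=1-g(u)-h(v)$.

**(B)** *For the interaction (1.4) and every $r\ge1$,*

$$G_r\equiv\lim_{N\to\infty}\Big\langle\frac1N{\rm tr}(B^\dagger B)^r\Big\rangle=\sum_{n\ge r}\frac{r\,\alpha^n}{n(n+1)}\,[u^nv^n]\frac{(u+v)^{n+r}}{P(u,v)^n}.\tag{1.5}$$

**(C)** *If all $g_k,h_k\ge0$ and neither $g$ nor $h$ vanishes identically, then $G_1$ has exponent $-1$. For all integers $m,m'\ge2$ there are explicit real couplings for which it has exponent $-1/m-1/m'$.*

**(D)** *For every real $\gamma\le1/2$ there is a quartic interaction of at most 36 superfields, invariant under both scalar supercharges, for which a flavour-changing two-point function has exponent $\gamma$. It has the form (5.2) below, with non-negative coupling matrices, and is not real. For such models with integer couplings and arbitrary $q$, no algorithm distinguishes $\gamma=1/2$ from $\gamma=-1$, even when one of the two is known to hold.*

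Several related results are known. For $g(u)=u$, $h(v)=v$, the series $G_1$ is Mullin's count of planar maps with a spanning tree [8], and $\gamma=-1$ is the exponent of the models [3]. The meander model [4] already has scalar supersymmetry. Continuously varying exponents are known for a non-integer number of fields [9], for non-polynomial potentials [10], and for maps with non-local weights which are encoded by walks in a quadrant [11]. We know of no earlier example with finitely many matrices, a polynomial single-trace action and non-negative couplings. The proof of (D) borrows the quadrant walks of [11], the critical insertion of baby universes of [12], and the use of two-stack automata in enumeration of [13]. Its new step is to force the order of operations on a stack by local, cyclically symmetric vertices.

Section 2 derives (A) from Ward identities. Sections 3 and 4 prove (B) and (C). Section 5 maps two-stack automata on quartic models, section 6 deduces (D), and section 7 discusses the results.

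## 2 Ward identities and reduction to a vector model

Let $N\ge3$. The pairs $(E,E')$ with $(Q_E+\bar Q_{E'})I=0$ form a vector space. This space is stable under unitary conjugation, because $I$ is a sum of traces. The traceless matrices form an irreducible representation. By Schur's lemma, the hypothesis of (A) therefore gives $(c,c')\ne(0,0)$ such that

$${\cal Q}_E\,I=0\quad\text{for all traceless }E,\qquad {\cal Q}_E=c\,Q_E+c'\bar Q_E.\tag{2.1}$$

Let $e_{kk}$ be a diagonal matrix unit, and let $T_k=\sum_\mu{\rm tr}\,\bar W_\mu e_{kk}W^\mu$ be the kinetic term of the $k$-th rows. We replace the kinetic term of (1.1) by $\sum_k\Lambda_kT_k$, with $\Lambda_k>0$. The Gaussian normalisation does not change, since the bosonic and fermionic determinants cancel.

Let $O$ be a polynomial in the first rows of the $W^\mu$ and their conjugates. Fix $k\ge2$, choose $l\notin\{1,k\}$, and take $E=e_{kk}-e_{ll}$. Then ${\cal Q}_E$ annihilates $O$, $I$ and every $T_j$. By (1.3) we also have $T_k={\cal Q}_E\Omega$, where

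$$\Omega=\frac1c\sum_\mu{\rm tr}\,B^\dagger_\mu e_{kk}F^\mu\quad(c\ne0),\qquad \Omega=-\frac1{c'}\sum_\mu{\rm tr}\,\bar F_\mu e_{kk}B^\mu\quad(c=0).$$

The measure is invariant, so for every $j\ge0$

$$\frac{\partial}{\partial\Lambda_k}\int O\,I^j\,e^{-\frac N\alpha\sum\Lambda_iT_i}=-\frac N\alpha\int{\cal Q}_E\Big(\Omega\,O\,I^j\,e^{-\frac N\alpha\sum\Lambda_iT_i}\Big)=0.\tag{2.2}$$

Sending $\Lambda_k\to\infty$ sets the propagators of row $k$ to zero. Hence $\langle O\rangle$ can be computed in the vector model in which all rows but the first are deleted. For $O=1$ the first row can be deleted too, so $Z=1$ in both models. By permutation symmetry, the average in (1.2) equals $\langle(B^\mu B^\dagger_\nu)_{11}\rangle$, to which the reduction applies.

Let $w^a$ be the first rows of the $2q$ matrices $B^\mu,F^\mu$, and $\bar w_a$ their conjugates. After the reduction, the trace of any word is, up to sign, a product of quantities from the finite list

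$$z=\big(w^a\!\cdot\bar w_b,\ \ w^a_1,\ \ \bar w_{b1}\big).$$

Each of these is itself a trace. Consider a connected double-line diagram with $s$ insertions from the list and Euler characteristic $\chi\le2$. Suppose that $f\ge1$ of its faces carry the row index of some propagator. The index of these faces is fixed to 1, so the diagram is of order $N^{\chi-s-f}$.

For $s=1$ only $\chi=2$, $f=1$ survives. The diagram is then planar and all its propagators border a single face, which means that it is a cactus. For $s\ge2$ nothing survives, so averages of polynomials in $z$ factorise.

The Schwinger–Dyson equations of the vector model are, up to signs fixed by the statistics,

$$\langle w^a\!\cdot\bar w_b\rangle=\pm\alpha\,\delta^a_b\pm\Big\langle w^a\!\cdot\frac{\partial I}{\partial w^b}\Big\rangle,\qquad\langle\bar w_{b1}\rangle=\pm\Big\langle\frac{\partial I}{\partial w^b_1}\Big\rangle,\qquad\langle w^a_1\rangle=\pm\Big\langle\frac{\partial I}{\partial\bar w_{a1}}\Big\rangle.\tag{2.3}$$

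The averaged expressions on the right are $N$-independent polynomials in $z$, and Grassmann-odd variables have zero average. By factorisation, the planar averages $\bar z=O(\alpha)$ obey a finite polynomial system $\bar z=\alpha z_0+{\cal P}(\bar z)$.

Every word in $I$ has length at least three. Each component of ${\cal P}$ therefore has higher degree in the fields than the corresponding component of $z$, and the linear part of ${\cal P}$ is nilpotent. The Jacobian of the system at the origin is invertible, so $\bar z$ is algebraic in $\alpha$. An algebraic function has rational singular exponents by Puiseux's theorem [14]. This proves (A).

For example, the combination $B^\dagger F-\bar FB$ considered in [6] is annihilated by $Q_E-\bar Q_E$. Even interactions built from it and $\Phi$ still give only cactus diagrams in (1.2).

## 3 Planar diagrams and exact solution

We first give the diagram rules, allowing for flavours. For a $q\times q$ matrix $K$ put

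$$\Phi_K=\sum_{\mu,\nu}K_{\mu\nu}\big(B^\dagger_\mu B^\nu+\bar F_\mu F^\nu\big),\qquad\tilde\Phi_K=\sum_{\mu,\nu}K_{\mu\nu}\big(B^\nu B^\dagger_\mu-F^\nu\bar F_\mu\big).\tag{3.1}$$

All entries of these matrices are linear combinations of the bilinears $(B^\dagger_\mu)_{ij}B^\nu_{kl}+(\bar F_\mu)_{ij}F^\nu_{kl}$, which are annihilated by both scalar supercharges.

In a Wick contraction, join the two fields of each bilinear. The propagators then form closed loops, and open lines which end on the observable. As in [4], each closed loop occurs once as a boson and once as a fermion, and the two cancel. Only open lines remain. Each bilinear is a mark on a line, and the matrices $K$ are multiplied in the order of the marks.

A line has a *left* side, carrying the column index of $B$, and a *right* side, carrying the row index. In $\Phi_K$ the row index is contracted inside the bilinear. A trace of $k$ such factors is therefore a polygon which touches the lines at $k$ marks from the left. A trace of factors $\tilde\Phi_K$ touches them from the right.

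For a two-point function there is one line, which closes through the observable. A planar diagram is thus a sequence of left and right marks, together with a non-crossing partition of the left marks and another of the right marks. The diagram is rooted, so it has no symmetry factor.

Now take the interaction (1.4) and the observable ${\rm tr}(B^\dagger B)^r$. There are $r$ non-crossing lines. They cut the complement of the observable into $r+1$ discs, alternately left and right, whose adjacency graph is a rooted plane tree with $r$ edges. In each disc the polygons form a non-crossing partition of the marks on its boundary.

We assign one propagator factor $\alpha$ to each line and one to each mark. A left $k$-gon then has weight $g_k\alpha^{k-1}$. Define a linear functional by

$$\mathbb E\,x^i=\sum_{\pi}\ \prod_{b\in\pi}g_{|b|}\alpha^{|b|-1},\tag{3.2}$$

where $\pi$ runs over the non-crossing partitions of $i$ points and $g_1=0$. Define $\mathbb E\,y^j$ in the same way from the $h_k$, and let $\mathbb E$ factorise over distinct variables. Since $\mathbb E\,x^i$ and $\mathbb E\,y^i$ are $O(\alpha^{i/2})$, the functional can be applied to power series.

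A line can carry $i$ left and $j$ right marks in $\binom{i+j}{i}$ orders. Hence

$$G_r=\sum_{\text{trees}}\mathbb E\prod_{\text{edges}}\frac{\alpha}{1-x-y},\tag{3.3}$$

with a separate variable $x$ or $y$ at each left or right vertex of the tree.

Introduce

$$u(\xi)=\mathbb E\,\frac{\alpha}{\xi-x},\qquad v(\xi)=\mathbb E\,\frac{\alpha}{1-\xi-y}.$$

Decomposing a partition according to the block of its first point gives $\xi u=\alpha+\sum g_ku^k$, and similarly for $v$. That is,

$$u=\frac{\alpha}{\xi-g(u)},\qquad v=\frac{\alpha}{1-\xi-h(v)}.\tag{3.4}$$

Let $A(x)$ and $\tilde A(y)$ be the sums (3.3) over trees of all sizes with a left and a right root respectively. We include a factor $t$ per edge and leave the root variable unaveraged. Then $\mathbb E A=\sum_{r\ge0}G_rt^r$, with $G_0=1$. Removing the root gives $A(x)f(x)=1$ and $\tilde A(y)\tilde f(1-y)=1$, where

$$f(\xi)=1-t\alpha\,\mathbb E\,\frac{\tilde A(y)}{1-\xi-y},\qquad\tilde f(\xi)=1-t\alpha\,\mathbb E\,\frac{A(x)}{\xi-x}.\tag{3.5}$$

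These equations can be factorised in the same way as Chandrasekhar's $H$-equation [15]. Using

$$\frac1{(\xi-x)(1-\xi-y)}=\frac1{1-x-y}\Big(\frac1{\xi-x}+\frac1{1-\xi-y}\Big),$$

we find

$$(1-f)(1-\tilde f)=t\alpha\,\mathbb E\,\frac{A(x)-1}{\xi-x}+t\alpha\,\mathbb E\,\frac{\tilde A(y)-1}{1-\xi-y}=(1-\tilde f-tu)+(1-f-tv).$$

Therefore

$$f(\xi)\,\tilde f(\xi)=1-t\,\big(u(\xi)+v(\xi)\big).\tag{3.6}$$

At each order in $\alpha$, $f$ is regular at $\xi=0$, while $1-\tilde f$ is a polynomial in $1/\xi$ without constant term. The residue of $\log(f\tilde f)$ at $\xi=0$ is thus $-t\alpha\,\mathbb EA$, and (3.6) gives

$$\alpha\,G_r=\frac1{r+1}\,{\rm Res}_{\xi=0}\,(u+v)^{r+1}.\tag{3.7}$$

Eliminating $\xi$ from (3.4) gives the curve $P(u,v)=\alpha/u+\alpha/v$. For $h=0$ and $\lambda=u+v$ this is the equation $uV'(u)=\alpha\lambda/(\lambda-u)$ of [5], with $V'=1-g$.

It remains to evaluate the residue. For $r\ge1$ the terms $u^{r+1}$ and $v^{r+1}$ have none. For $i,j\ge1$, Lagrange inversion of (3.4) gives

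$$[\alpha^k]\,u(\xi)^i=\frac ik[u^{k-i}]\big(\xi-g(u)\big)^{-k},\qquad[\alpha^l]\,v(\xi)^j=\frac jl[v^{l-j}]\big(1-\xi-h(v)\big)^{-l}.$$

For $k+l=n+1$ we have, as power series in $u$ and $v$,

$$\frac1{kl}\,{\rm Res}_{\xi=0}\,(\xi-g)^{-k}(1-\xi-h)^{-l}=\frac1{n(n+1)}\binom{n+1}{k}P^{-n}.$$

Summing over $k$ yields

$$[\alpha^{n+1}]\,{\rm Res}_{\xi=0}\,u(\xi)^iv(\xi)^j=\frac1{n(n+1)}[u^nv^n]\,\frac{(u+v)^{n+1}}{P^n}\,\partial_u\partial_v(u^iv^j).\tag{3.8}$$

Substituting (3.8) in (3.7) proves (B).

As a check, $g(u)=u$ and $h(v)=v$ give $a_n=C_{n-1}C_n$, where the $C_n$ are Catalan numbers. This is Mullin's formula [8].

## 4 Critical behaviour

Put $\omega=1/u+1/v$. By (1.5) the coefficients of $G_1$ satisfy

$$n(n+1)\,a_n=\oint\!\!\oint\frac{du\,dv}{(2\pi i)^2}\ \omega\Big(\frac\omega P\Big)^n,\tag{4.1}$$

where both contours are small circles around the origin.

Suppose first that the couplings are non-negative and that $g,h\not\equiv0$. The region $u,v,P>0$ is bounded, and $\omega/P$ diverges at its boundary. So $\omega/P$ attains a minimum $1/\alpha_c$ at an interior point $(u_c,v_c)$.

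Evaluated at this point, the terms of the Laurent series of $\alpha_c\omega/P$ are the step probabilities of a random walk $S_n$ on $\mathbb Z^2$. The steps have exponential moments, and they have zero mean because the point is a minimum. Eq. (4.1) becomes

$$n(n+1)\,\alpha_c^n\,a_n=u_c\,{\rm Prob}\big(S_n=(-1,0)\big)+v_c\,{\rm Prob}\big(S_n=(0,-1)\big).\tag{4.2}$$

Let $d$ be the greatest common divisor of the numbers $k-1$ with $g_k+h_k>0$. The differences of the steps generate the lattice $\{(i,j):d\mid i+j\}$. The right-hand side of (4.2) vanishes unless $n\equiv1\pmod d$. Along that progression it is asymptotic to a positive constant times $1/n$, by the local central limit theorem [16]. Hence $\gamma=-1$, however small the couplings $h_k$ are.

Positivity of the coefficients in (1.5) also gives

$$G_r(\alpha_c)\le(u_c+v_c)^r\sum_{n\ge r}\frac r{n(n+1)}=(u_c+v_c)^r.\tag{4.3}$$

All moments stay finite at the critical point. In [5], by contrast, every $G_r$ with $r\ge2$ diverges there.

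For the multi-critical points take

$$g_k=\frac{(-1)^k}{m+m'}\binom mk,\qquad h_k=\frac{(-1)^k}{m+m'}\binom{m'}k,\qquad\alpha_c=\frac1{m+m'}.\tag{4.4}$$

Then $P=\alpha_c(\omega+\kappa)$, where $\kappa=\kappa_m(u)+\kappa_{m'}(v)$ and $\kappa_m(u)=-(1-u)^m/u$. The couplings now have both signs, so the contours need care. We use the curve which parametrises the Fuss–Catalan distribution [17],

$$\Gamma_m:\qquad u=-e^{im\theta}\frac{\sin\theta}{\sin(m-1)\theta},\qquad|\theta|\le\frac\pi m.\tag{4.5}$$

It starts and ends at $u=1$ and winds once around the origin. On it $1-u=\varrho\,e^{i\theta}$, with $\varrho=\sin m\theta/\sin(m-1)\theta\ge0$. Consequently

$$\kappa_m(u)=\frac{\varrho^m}{|u|},\qquad\kappa_m(u)+2\,{\rm Re}\frac1u=\frac{\varrho^m-2\cos m\theta}{|u|}.$$

The last expression is strictly positive. Put $\phi=m|\theta|$. The claim is clear for $\phi\ge\pi/2$. For $0<\phi<\pi/2$ we have $\log\varrho=\int_{\phi-\phi/m}^{\phi}\cot s\,ds\ge(\phi/m)\cot\phi$, and therefore

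$$\varrho^m\ge e^{\phi\cot\phi}\ge e\,\phi\cot\phi\ge e\cos\phi.$$

The bound $\varrho^m\ge e\cos\phi$ extends to $\phi=0$ by continuity. On $\Gamma_m\times\Gamma_{m'}$ we thus have $\kappa\ge0$ and $\kappa+2\,{\rm Re}\,\omega>0$. Since $|\omega+\kappa|^2-|\omega|^2=\kappa(\kappa+2\,{\rm Re}\,\omega)$, compactness gives a constant $c>0$ such that

$${\rm Re}\,P>0,\qquad\Big|\frac\omega{\omega+\kappa}\Big|\le e^{-c\kappa}.\tag{4.6}$$

The first inequality lets us move the contours of (4.1) to $\Gamma_m\times\Gamma_{m'}$. Indeed, replace $P$ by $P+s$. For large $s$ the two integrals agree, by expansion in $1/(1+s)$. Both are analytic for $s\ge0$, so they agree at $s=0$.

Now rescale $1-u$ by $n^{-1/m}$ and $1-v$ by $n^{-1/m'}$. At $u=1$ the two arcs of $\Gamma_m$ are tangent to the rays $\arg(1-u)=\pm\pi/m$, and $\omega=2$ at $u=v=1$. The second inequality in (4.6) justifies dominated convergence, and we obtain

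$$a_n\sim2\,c_mc_{m'}\,\alpha_c^{-n}\,n^{-2-\frac1m-\frac1{m'}},\qquad c_m=\frac{\sin(\pi/m)}\pi\int_0^\infty e^{-\varrho^m/2}\,d\varrho>0.\tag{4.7}$$

This completes the proof of (C).

## 5 Mapping on two stacks

A *two-stack automaton* has a finite set ${\cal S}$ of states, with an initial state $s_0$ and a final state $s_1$, and two disjoint finite alphabets, called left and right. Each symbol $x$ gives two letters: $x$, which pushes it on the stack of its side, and $\bar x$, which pops it. To each letter belongs a non-negative ${\cal S}\times{\cal S}$ matrix, $M_x$ or $M_{\bar x}$.

A *run* is a word whose left letters form a non-empty, correctly bracketed word, and whose right letters do the same. Its weight is the $(s_0,s_1)$ entry of the product of its matrices. We construct a quartic model with $6|{\cal S}|$ superfields in which one planar two-point function equals

$$\alpha\sum_{\text{runs}}\text{weight}\times\alpha^{2\,(\text{number of pushes})}.\tag{5.1}$$

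The arches on the two sides of the line resemble two stacks. The difficulty is that the vertex ${\rm tr}\,\Phi_K\Phi_{K'}$ is symmetric in $K$ and $K'$, so it also allows a symbol to be popped before it is pushed. We exclude this by making every pop leave a dummy symbol behind.

Add dummy symbols $o_{\rm L}$ and $o_{\rm R}$ to the two alphabets. A flavour is a state together with one of six *phases* $0,{\rm L},{\rm L}',{\rm R},{\rm R}',{\rm T}$. The matrix $K$ of a letter is the tensor product of its matrix $M$ with the $0$–$1$ matrix of the phase transitions below. For dummy letters $M$ is the identity.

| letter | left side | right side |
|---|---|---|
| ordinary push $x$ | $0\to0$ | $0\to0$ |
| ordinary pop $\bar x$ | $0\to{\rm L}'$, ${\rm L}\to{\rm L}'$ | $0\to{\rm R}'$, ${\rm R}\to{\rm R}'$ |
| dummy push $o$ | ${\rm L}'\to0$ | ${\rm R}'\to0$ |
| dummy pop $\bar o$ | $0\to{\rm L}$, ${\rm L}\to{\rm L}$ | $0\to{\rm R}$, ${\rm R}\to{\rm R}$, ${\rm L}\to{\rm T}$, ${\rm T}\to{\rm T}$ |

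With the dummies included in the sums, take

$$I=\sum_{x\ \text{left}}{\rm tr}\,\Phi_{K_x}\Phi_{K_{\bar x}}+\sum_{x\ \text{right}}{\rm tr}\,\tilde\Phi_{K_x}\tilde\Phi_{K_{\bar x}},\tag{5.2}$$

and consider (1.2) with $\mu=(s_0,0)$ and $\nu=(s_1,{\rm T})$.

By section 3, a planar diagram is a word together with a non-crossing matching on each side. Each pair consists of some $x$ and $\bar x$, in either order. A diagram with $k$ pairs contributes $\alpha^{k+1}$ times the $(\mu,\nu)$ entry of the product of its matrices $K$.

We claim that in every contributing diagram each push precedes its partner. Give height 0 to the phases $0,{\rm R},{\rm R}'$, height 1 to ${\rm L}'$, and height 2 to ${\rm L},{\rm T}$. Right letters preserve the height, so we may ignore them. We show by induction on its length that any non-empty interval of left letters which is a union of pairs contains no reversed pair and strictly raises the height.

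Such an interval is a concatenation of pieces, each enclosed by one pair. There are four kinds of piece:

- $x\cdots\bar x$ goes from height 0 to height 1.
- $o\cdots\bar o$ goes from height 1 to height 2.
- In $\bar x\cdots x$ the interior would go from height 1 to height 0.
- In $\bar o\cdots o$ the interior would go from height 2 to height 1.

The interior is empty or is a shorter union of pairs, so it cannot lower the height. The last two kinds are therefore impossible, which completes the induction. On the right side the same argument applies, with height 0 for $0,{\rm L},{\rm L}'$, height 1 for ${\rm R}'$, and height 2 for ${\rm R},{\rm T}$. Both subwords are thus correctly bracketed, and the word determines the matchings.

According to the table, a word leading from phase $0$ to ${\rm T}$ is a sequence of blocks $x$ or $\bar o^{\,j}\,\bar x\,o$, where $j\ge0$ and $o$ is the dummy on the side of $x$. The sequence is followed by $\bar o_{\rm L}^{\,k}\,\bar o_{\rm R}^{\,l}$ with $k,l\ge1$. The phases along the word are uniquely determined. Erasing the dummies gives a run.

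Conversely, every run arises in this way exactly once. Each $j$ must equal the number of dummies on top of the stack at that moment. The numbers $k,l$ must equal the numbers of dummies left at the end, and they are positive because each side has had a pop. Finally, there is one dummy pair for each ordinary pair. This proves (5.1).

## 6 Ising coupling between two polymers

A Dyck path of length $2n$ is a sequence of spins $\sigma_i=\pm1$ whose partial sums are non-negative and whose total is zero. It is the contour of a rooted branched polymer. We couple two such paths by an Ising interaction:

$$Y(\zeta)=\sum_{n\ge0}Y_n\zeta^n,\qquad Y_n=\sum_{\sigma,\tau}\exp\Big(\beta\sum_{i=1}^{2n}\sigma_i\tau_i\Big).\tag{6.1}$$

To realise this, take five states $a,b,c,+,-$, with $s_0=s_1=a$. Take left symbols $x,x'$, right symbols $y,y'$, and a parameter $\eta\ge0$. Put

$$\begin{aligned}M_x&=|a\rangle\langle+|,&M_y&=\big(e^{\beta}|+\rangle+e^{-\beta}|-\rangle\big)\langle a|,\\M_{\bar x}&=|a\rangle\langle-|,&M_{\bar y}&=\big(e^{-\beta}|+\rangle+e^{\beta}|-\rangle\big)\langle a|,\\M_{x'}&=\eta\,|a\rangle\langle b|,&M_{y'}&=|b\rangle\langle a|,\\M_{\bar x'}&=|a\rangle\langle c|,&M_{\bar y'}&=|c\rangle\langle a|.\end{aligned}\tag{6.2}$$

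In a run of non-zero weight, left and right letters alternate. Let $H(z)$ count these runs together with the empty word, with a factor $z$ per left push. By (5.1) the two-point function is $\alpha\,(H(\alpha^4)-1)$. It therefore has exponent $\gamma$ if $[z^n]H\sim Cz_c^{-n}n^{\gamma-2}$.

**Negative exponents.** For $\eta=0$ we have $H=Y$. Remove the first and last steps of both paths, group the remaining steps in twos, and write the heights at odd times as $2k+1$. The constraint at even times is then automatic. We obtain

$$Y_n=e^{2\beta}(4\cosh\beta)^{2n-2}\,\Pi_{n-1},$$

where $\Pi_n$ is the probability that a certain random walk returns to the origin after $n$ steps without leaving $\mathbb Z_{\ge0}^2$. Its step is $\frac12(\sigma_1+\sigma_2,\tau_1+\tau_2)$, where the two pairs $(\sigma_i,\tau_i)$ are independent with law $e^{\beta\sigma\tau}/(4\cosh\beta)$. The step has mean zero and correlation coefficient $\tanh\beta$. It takes all nine values in $\{-1,0,1\}^2$.

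We use a theorem of Denisov and Wachtel [18, Theorems 1 and 6 and Example 2]. For a centred, strongly aperiodic walk on $\mathbb Z^2$ with bounded steps and correlation coefficient $\rho\in(-1,1)$, one has $\Pi_n\sim Cn^{-1-p}$ with $p=\pi/\arccos(-\rho)$. The constant is positive if the walk and its reversal can both move from the origin along the diagonal of the quadrant. These conditions hold here, so

$$Y_n\sim C\,\zeta_0^{-n}\,n^{-1-p},\qquad\zeta_0=(4\cosh\beta)^{-2},\qquad p=\frac\pi{\arccos(-\tanh\beta)}.\tag{6.3}$$

As $\beta$ runs over the real line, $p$ runs over $(1,\infty)$. Hence $\gamma=1-p$ takes every negative value.

**Exponents between $0$ and $1/2$.** Let $\beta>0$, so that $1<p<2$, and let $\eta>0$. The primed symbols are pushed and popped on both sides together, and each matched primed pair encloses a possibly empty run. A run is therefore a pair of Dyck paths of some length $2n$, with a sequence of enclosed runs inserted in each of its $2n+1$ gaps. This is a baby-universe insertion of the kind studied in [12]. It gives

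$$H=J\,Y(zJ^2),\qquad J=\frac1{1-\eta zH}.$$

With $\zeta=zJ^2$ we get $J=1+\eta\zeta Y(\zeta)$. Hence

$$\zeta=z\,\Psi(\zeta),\quad H=\Theta(\zeta),\qquad\text{where}\quad\Psi=(1+\eta\zeta Y)^2,\quad\Theta=(1+\eta\zeta Y)\,Y.\tag{6.4}$$

Since $p>1$, both $Y$ and $Y'$ are finite at $\zeta_0$. We choose

$$\frac1\eta=\zeta_0Y(\zeta_0)+2\zeta_0^2\,Y'(\zeta_0),\tag{6.5}$$

which is equivalent to $\zeta_0\Psi'(\zeta_0)=\Psi(\zeta_0)$. Then $\Psi(\zeta_0s)/\Psi(\zeta_0)$ generates a probability distribution of mean one. It gives positive mass to every integer $k\ge0$, and by (6.3) this mass is asymptotic to a constant times $k^{-1-p}$.

Let $S_n$ be a sum of $n$ independent variables with this distribution, and write $\Theta=\sum\Theta_j\zeta^j$. Lagrange inversion of (6.4) gives

$$[z^n]H=\frac1n\Big(\frac{\Psi(\zeta_0)}{\zeta_0}\Big)^n\sum_{j\ge1}j\,\Theta_j\,\zeta_0^j\ {\rm Prob}(S_n=n-j).\tag{6.6}$$

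By Gnedenko's local limit theorem [19, Theorem 4.2.1], the difference $n^{1/p}\,{\rm Prob}(S_n=k)-\varphi\big((k-n)/n^{1/p}\big)$ tends to zero uniformly in $k$. Here $\varphi$ is a stable density of index $p$, which is bounded, continuous and positive. Since $\sum j\Theta_j\zeta_0^j<\infty$, dominated convergence shows that the sum in (6.6) is asymptotic to a positive constant times $n^{-1/p}$. Thus

$$\gamma=1-\frac1p,\qquad1<p<2.\tag{6.7}$$

**The values $1/2$ and $0$.** Put $\beta=\eta=0$. If we delete the two terms of (6.2) which carry $e^{-\beta}$, the two paths must coincide. Then $[z^n]H=C_n$ and $\gamma=1/2$.

Alternatively, keep these terms and give weight 2 to each push on an empty right stack. This needs a separate symbol for the bottom of that stack, and one bit of state recording whether the stack is empty. The states $b,c$ can be dropped, so six states suffice. Dyck paths with weight 2 per excursion are counted by $\binom{2n}{n}$. Hence $[z^n]H=C_n\binom{2n}{n}\sim16^n/(\pi n^2)$ and $\gamma=0$.

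Every $\gamma\le1/2$ has now been obtained with at most six states, that is, with at most 36 superfields.

**Undecidability.** Two stacks simulate a Turing machine by holding the two halves of its tape [20]. From a deterministic machine one can therefore construct an automaton with $0$–$1$ matrices which simulates it on the empty input and then empties both stacks. The automaton has one run of non-zero weight if the machine halts, and none otherwise. By performing each operation twice, we make the number of pushes in this run an even number $2k$.

Follow this automaton by (6.2) with $\beta=\eta=0$. Then take the union with the automaton for two coinciding paths, using disjoint alphabets for the three parts. Concatenation and union are the usual operations on finite automata, and they keep the entries non-negative integers.

For large $n$, the total weight of the runs with $2n$ pushes is $C_n$ if the machine does not halt, and $C_n+C_{n-k}^2$ if it does. By (5.1) the exponent is $1/2$ in the first case and $-1$ in the second. An algorithm which distinguished the two would solve the halting problem. This completes the proof of (D).

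## 7 Discussion

For the supercharges (1.3), the range of validity of the branched polymer picture of the two-point functions is now known. It holds as soon as one non-scalar supercharge is unbroken. It can fail when both scalar supercharges are unbroken, and for non-negative couplings an arbitrarily small term ${\rm tr}\,\tilde\Phi^2$ is enough. The chirality of the cactus diagrams noticed in [5] explains the difference. When vertices attach to one side of the line, the line carries one stack and the solution is algebraic. When they attach to both sides, it carries two stacks and can perform any computation.

All our statements concern the planar perturbation series. We have not studied convergent integrals or continuum limits of the surfaces. The construction in section 5 uses a non-real action and a flavour-changing correlator to orient the stacks. It remains open whether a continuum of exponents can be obtained with a real action, or with a single superfield.
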